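# Same Function, Higher Gradient Similarity: An Exact Ceiling via Halfspace Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nexus optimizer of Chen et al. is designed to raise the cosine similarity of task gradients at an unchanged pretraining loss. We ask how high this similarity can go when the model's function is fixed and only its parameterization varies. The supremum is exactly $m^2$, where $(1+m)/2$ is the largest fraction of tasks that one direction improves to first order, a form of Tukey's halfspace depth. Unless the similarity is the same in all parameterizations, it has no local maximum among them. For a two-layer linear network with quadratic tasks, it is NP-hard to distinguish whether some global minimizer of the pretraining loss has similarity above $1-\varepsilon$ or all have similarity below $\varepsilon$.

We then determine which norm-based gradient normalizations obey this ceiling. When agreement is measured in the dual norm, they are exactly those whose norm embeds isometrically in $L^1$. Per-matrix normalization and the sign map qualify. Exact orthogonalization, the idealized Muon map, does not. For $n\times n$ gradients whose singular values lie within a factor $\kappa$ of their root mean square, the smallest $m$ compatible with orthogonalized similarity $0.99$ is $n^{-\Theta(\kappa^2)}$, for large fixed $\kappa$ and $n\to\infty$.

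## 1 Introduction

Two language models with equal pretraining loss can perform differently downstream. Chen et al. [1] relate this difference to the closeness of the minimizers of the individual data sources. They bound closeness in terms of the cosine similarity of task gradients, and build Nexus to increase that similarity. They also ask for stronger variants, and suggest replacing the cosine by similarities based on signs or orthogonalized gradients.

A cosine depends on the coordinates in which the weights are written, while pretraining and downstream losses do not. This raises a question: *How far can gradient similarity be raised without changing the function, and what does a high value still certify?*

The answer is given by the **majority margin** $m$. Let each task vote on whether a direction lowers its loss to first order, and let $m$ be the largest net vote of any direction. We prove that the supremum of the similarity over all parameterizations is $m^2$ (Theorem 2.1). Thus similarity $S$ certifies a direction that helps a fraction $(1+\sqrt S)/2$ of the tasks. We also sharpen the cosine bound on closeness in [1] by a factor of at least $K$, the number of tasks, and show that the new bound is tight (Theorem 2.3).

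The ceiling limits what a stronger optimizer can achieve. Similarity obeys a maximum principle, so a nonconstant similarity approaches its supremum only as the parameterization degenerates (Theorem 3.1). A two-layer linear network can carry out these changes through its own weights. On that network, the objective proposed in [1] has no local minimizer outside degenerate cases (Theorem 3.2), and the best similarity at optimal pretraining loss is NP-hard to approximate (Theorem 3.3).

Finally, we examine the suggested generalizations. The certificate survives exactly for norms that embed in $L^1$ (Theorem 4.1). For orthogonalized gradients it decays polynomially in the width, and we determine the exponent up to a constant factor (Theorem 4.2).

## 2 Majority Margin: The Invariant Behind Gradient Similarity

### 2.1 Problem Formulation

Fix a parameter $\theta\in\mathbb R^d$, and let $P$ be the law of the gradient $g=\nabla\mathcal L(\theta)$ of a random task. Put $u(g)=g/\|g\|$, with $u(0)=0$ and $\operatorname{sign}0=0$. The **gradient similarity** is

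$$S(P)=\mathbb E\langle u(g),u(g')\rangle=\|\mathbb E\,u(g)\|^2,$$

where $g'$ is an independent copy of $g$. For $K$ equally weighted nonzero gradients, $\sum_{i\ne j}\operatorname{CosSim}(g_i,g_j)=K^2S-K$. Up to positive scaling and an additive constant, the objective of [1, Thm. 3.2] is therefore

$$\mathcal J=\mathcal L_{\rm train}-\lambda S,\qquad\lambda>0. \tag{1}$$

A smooth change of coordinates replaces every gradient $g$ by $Ag$ for one invertible matrix $A$, and every invertible $A$ can occur. We write $AP$ for the new law. Define the net vote and the **majority margin** by

$$b_P(v)=\mathbb E\operatorname{sign}\langle v,g\rangle,\qquad m(P)=\sup_v b_P(v).$$

Clearly $m(AP)=m(P)$. If $g\neq0$ almost surely, then $(1+m)/2=\sup_v\Pr(\langle v,g\rangle>0)$. If hyperplanes through the origin have no mass, then $(1-m)/2$ is the halfspace depth of the origin [2].

The experiments in [1] normalize each weight matrix separately. For a partition of the coordinates into $B$ blocks, put $S_{\rm blk}(P)=\frac1B\sum_l\|\mathbb E\,u(g^{(l)})\|^2$. Blocks of size one give the sign similarity.

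### 2.2 The Margin Is the Exact Ceiling

**Theorem 2.1 (Ceiling on Gradient Similarity, Proof in Appendix B.1).** *For every law $P$ and every partition into blocks,*

$$\sup_{A\in GL(d)}S(AP)=\sup_{A\in GL(d)}S_{\rm blk}(AP)=m(P)^2 .$$

*More generally, for every finite signed measure $\nu$ on $\mathbb R^d$,*

$$\sup_{A\in GL(d)}\Big\|\int u(Ag)\,d\nu\Big\|=\sup_v\int\operatorname{sign}\langle v,g\rangle\,d\nu. \tag{2}$$

The identity needs no assumption on moments or dimension. It shows that $m^2$ is the smallest coordinate-free upper bound on similarity. For example, $K$ linearly independent gradients have $m=1$. Their similarity can be brought arbitrarily close to $1$ with every pretraining and downstream loss unchanged.

### 2.3 The Ceiling at Convergence

**Corollary 2.2 (Explicit Ceilings, Proof in Appendix B.2).** *The following bounds hold in every parameterization, for both $S$ and $S_{\rm blk}$, and none can be lowered.*

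1. *If $K$ nonzero gradients sum to zero, the similarity is at most $(1-2/K)^2$.*
2. *If $P$ is log-concave with mean zero, it is at most $(1-2/e)^2<0.07$.*
3. *If $P=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, it is at most $\operatorname{erf}\big(\sqrt{\mu^\top\Sigma^{-1}\mu/2}\big)^2$.*

In our notation, the cosine bound of [1, Thm. 3.1] on closeness is $K(1-S)G^2/\lambda_{\min}^2$. By part 1, this is always at least $2G^2/\lambda_{\min}^2$, whereas $G^2/\lambda_{\min}^2$ is a valid bound without any information about cosines. The sharp form is as follows.

**Theorem 2.3 (Sharp Closeness Bound, Proof in Appendix B.2).** *Let $\theta$ be a stationary point of $\mathcal L_{\rm train}$ with $0<\|\nabla\mathcal L_k(\theta)\|\le G$ for all $k$. Suppose each $\mathcal L_k$ has directional curvature at least $\lambda_{\min}>0$ along the segment from $\theta$ to a local minimizer $\theta_k^*$. Then*

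$$\frac1K\sum_k\|\theta-\theta_k^*\|^2\le(1-\sqrt S)\,\frac{G^2}{\lambda_{\min}^2}.$$

*For each $j\in\{0,\dots,K-2\}$, isotropic quadratics in the plane approach equality with $\sqrt S\to j/K$.*

## 3 Maximizing Similarity at the Same Pretraining Loss

### 3.1 Similarity Has No Local Maximum

**Motivation.** One might hope that an optimizer would stop at a well-conditioned local maximum before reaching the ceiling. A maximum principle rules this out.

**Theorem 3.1 (Maximum Principle, Proof in Appendix B.3).** *For every $P$, the function $A\mapsto S(AP)$ on $GL(d)$ is either constant or has no local maximum. The second case holds whenever $P$ is uniform on $K\ge2$ nonzero, pairwise non-parallel gradients.*

In the second case, compactness shows that every sequence approaching the ceiling has $\|A\|\,\|A^{-1}\|\to\infty$.

This can set similarity against closeness. Take the tasks $\frac a2\|\theta-\theta_k^*\|^2$ of [1, Thm. 2.1], with displacements $\theta-\theta_k^*$ spanning $\mathbb R^d$. After reparameterization, the sharpness is $a\|A\|^2$, and the mean squared distance to the minimizers is

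$$\frac1K\sum_k\|A^{-\top}(\theta-\theta_k^*)\|^2\ge c\|A^{-1}\|^2,$$

with $c>0$ independent of $A$. At fixed sharpness, driving a nonconstant similarity to its ceiling therefore sends this distance to infinity.

### 3.2 A Network Can Reparameterize Itself

Consider a two-layer linear network with weights $w\in\mathbb R^{d+1}$ and $W\in\mathbb R^{(d+1)\times d}$. Its predictor is $\beta=W^\top w$, and its task losses are $\mathcal L_k(w,W)=\ell_k(\beta)$ with each $\ell_k$ continuously differentiable. Similarity is computed from the ordinary gradients with respect to $(w,W)$.

**Theorem 3.2 (No Local Minimizer, Proof in Appendix B.4).** *Fix $\beta\ne0$, and let $P$ be uniform on the vectors $g_k=\nabla\ell_k(\beta)$, assumed nonzero.*

1. *The supremum of the similarity over all weights with predictor $\beta$ is $m(P)^2$.*
2. *If $K\ge2$ and the $g_k$ are pairwise non-parallel, none of these weights is a local minimizer of (1).*

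In part 2, the objective can always be lowered by an arbitrarily small change of weights that alters no prediction.

### 3.3 Approaching the Ceiling Is NP-Hard

**Theorem 3.3 (Inapproximability, Proof in Appendix B.5).** *Fix $\varepsilon\in(0,1/2)$. For the network above, let the input consist of tasks $\ell_k(\beta)=\frac12\|\beta-\beta_k\|^2$ with $\beta_k\in\mathbb Q^d$. It is NP-hard to distinguish between the following cases:*

- *Some global minimizer of $\mathcal L_{\rm train}$ has similarity above $1-\varepsilon$.*
- *Every global minimizer of $\mathcal L_{\rm train}$ has similarity below $\varepsilon$.*

Minimizing the pretraining loss here only requires averaging the $\beta_k$. The difficulty lies entirely in choosing among models with the same loss.

## 4 Generalized Similarity: Which Normalizations Certify a Majority

### 4.1 Exactly the $L^1$ Norms Obey the Ceiling

**Motivation.** Appendix C.5 of [1] replaces $u(g)$ by other transformations. Its scale-invariant examples are gradients of norms $N$. The Euclidean norm gives $u$, the $\ell_1$ norm gives the sign map, and the nuclear norm gives orthogonalization. Per-matrix normalization comes from the sum of the block norms.

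Each $\nabla N(g)$ has dual norm one, so we measure agreement by

$$\rho_N(P)=\sup_{N(w)\le1}\langle w,\mathbb E\nabla N(g)\rangle .$$

For the Euclidean norm, $\rho_N=\sqrt S$.

**Theorem 4.1 (Characterization, Proof in Appendix B.6).** *For a norm $N$ on $\mathbb R^d$, the following are equivalent.*

1. *We have $\rho_N(P)\le m(P)$ for every law $P$ supported on finitely many differentiability points of $N$.*
2. *The space $(\mathbb R^d,N)$ embeds linearly and isometrically in $L^1$.*

### 4.2 Orthogonalized Similarity Certifies Only a Vanishing Margin

For an invertible $n\times n$ matrix $G$, let $O(G)$ be its orthogonal polar factor, which Muon [3] approximates. Put

$$S_{\rm orth}(P)=\tfrac1n\|\mathbb E\,O(G)\|_F^2\in[0,1].$$

The polar factor is unstable near singular matrices, so we restrict the spectrum. Say that $G$ has **spread at most $\kappa$** if all its singular values lie in $[r/\kappa,\kappa r]$, where $r=\|G\|_F/\sqrt n>0$.

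**Theorem 4.2 (Margin Certified by Orthogonalization, Proof in Appendix B.7).** *For every $\alpha\in(0,1)$ there are positive constants $c_\alpha,C_\alpha,\kappa_\alpha$ such that the following hold for $\kappa\ge\kappa_\alpha$ and $n\ge n_0(\alpha,\kappa)$.*

1. *Every law on matrices of spread at most $\kappa$ with $S_{\rm orth}\ge\alpha$ has $m\ge n^{-C_\alpha\kappa^2}$.*
2. *Some such law has $m\le n^{-c_\alpha\kappa^2}$ and $\mathbb EG=0$.*

To read part 2 as a pretraining problem, take the tasks $\frac12\|\Theta+G\|_F^2$. The point $\Theta=0$ minimizes their mean, and the orthogonalized similarity there can be $0.99$. Yet in every direction, the fractions of tasks that improve and worsen to first order differ by at most $n^{-c_\alpha\kappa^2}$. By comparison, per-matrix similarity $0.99$ guarantees a direction that improves more than $99.7\%$ of tasks with nonzero gradients, at any width.

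## 5 Discussions

**Similarity on fresh tasks.** Chen et al. observe that gains in similarity on the training data carry over to other data. Identity (2) determines how many tasks guarantee this when the parameterization is chosen after seeing them.

**Corollary 5.1 (Transfer to Fresh Tasks, Proof in Appendix B.8).** *Let $P_K$ be the empirical law of $K\ge2$ independent gradients from $P$. With universal constants $c,C>0$,*

$$\mathbb E\sup_A\big|\sqrt{S(AP_K)}-\sqrt{S(AP)}\big|\le C\sqrt{d/K}.$$

*For $P=\mathcal N(0,I)$, we have $S(AP)=0$ for all $A$, and the left side is at least $c\min\{1,\sqrt{d/K}\}$.*

Thus order $d$ tasks are sufficient, and necessary in the worst case, although $A$ has $d^2$ entries.

## 6 Conclusion and Limitation

At a fixed model, the majority margin determines exactly how far reparameterization can raise gradient similarity. Approaching that ceiling requires degenerate coordinates unless the similarity is constant, and it is NP-hard in a simple network. Euclidean, per-matrix and sign normalization certify a majority independently of dimension. Orthogonalization does not.

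**Limitations.** These results do not dispute the measured gains of Nexus. The symmetries of a transformer realize only some reparameterizations, so along them the ceiling is an upper bound that need not be reached. Theorem 3.2 concerns objective (1) without weight decay. Theorem 4.2 treats exact orthogonalization inside the similarity, for large $n$. It does not explain the difficulty reported in [1] with Muon as the outer optimizer.

## Appendix A. Preliminaries

### A.1 Related Work

**Gradient Alignment and Reparameterization.** Nexus [1] is the closest work. The connection between sequential updates and gradient inner products appears in the analysis of Reptile [4]. Changing a geometric statistic while preserving the function is the approach that Dinh et al. [5] took to sharpness. Khan [6] notes that task cosines depend on whitening. The view of sign descent and orthogonalization through norms follows [7].

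**Statistical Depth.** The quantity $1-\sqrt S$ is the spatial depth of the origin [8]. Its lack of affine invariance is well known, and is usually addressed by standardizing the data [9]. When hyperplanes through the origin have no mass, Theorem 2.1 says that its infimum over all linear standardizations is twice the halfspace depth. We are not aware of an earlier statement of this identity. The zero-margin case follows from the characterization of angular symmetry in [10]. Grünbaum's inequality was applied to majority voting in [11].

**Proof Techniques.** The Gaussian sign identities below are classical tools for Grothendieck's inequality [12]. The equation in Appendix B.3 has the form used in the extension problem of [13]. The construction in Appendix B.7 uses moment matching, a standard method for lower bounds (see, e.g., [14]).

### A.2 Notations

Vector norms are Euclidean, and matrix norms are operator norms unless marked $F$. Tensors carry the Euclidean norm of their entries. We write $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$.

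### A.3 Cited Results

Besides Hopf's strong maximum principle, Hoeffding's inequality and the VC uniform convergence bound, we use the following facts.

**F1 (Gaussian signs [12]).** For a standard Gaussian vector $\xi$,
$$u(x)=\sqrt{\pi/2}\;\mathbb E[\xi\operatorname{sign}\langle\xi,x\rangle].$$
For unit $x,y$, we have $\mathbb E[\operatorname{sign}\langle\xi,x\rangle\operatorname{sign}\langle\xi,y\rangle]=\frac2\pi\arcsin\langle x,y\rangle$.

**F2 (Grünbaum's inequality [15]).** A real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$.

**F3 (Halfspace agreement [16, 17]).** Fix $\eta\in(0,1/4)$. Given labeled rational points, it is NP-hard to distinguish whether some affine halfspace classifies at least a fraction $1-\eta$ correctly, or none classifies more than a fraction $1/2+\eta$ correctly.

**F4 (Embedding in $L^1$ [18]).** A norm $N$ on $\mathbb R^d$ embeds isometrically in $L^1$ if and only if $N(g)=\int|\langle v,g\rangle|\,d\mu(v)$ for a finite positive measure $\mu$ on the sphere. This is also equivalent to $\sum_{j,k}c_jc_kN(x_j-x_k)\le0$ for all finite families with $\sum_jc_j=0$.

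**F5 (Poincaré inequality [19]).** For Haar measure on $SO(n)$, $n\ge3$, and smooth $f$, we have $\operatorname{Var}f\le\frac Cn\mathbb E\|\nabla f\|_F^2$.

**F6 (Jackson's theorem).** An $L$-Lipschitz function on $[-R,R]$ is within $CLR/q$, uniformly, of a polynomial of degree at most $q$.

**F7 (Quadratic forms).** For $z$ uniform on the unit sphere of $\mathbb R^n$ and symmetric $V$,
$$\|z^\top Vz\|_{L^p}\le C_p(|\operatorname{tr}V|+\|V\|_F)/n.$$
This follows from Gaussian hypercontractivity and the independence of a Gaussian vector's length and direction. If $\operatorname{tr}V=0$, then $\mathbb E(z^\top Vz)^2=2\|V\|_F^2/(n(n+2))$.

## Appendix B. Proofs of Main Theorems

### B.1 Proof of Theorem 2.1

Write $b(v)=\int\operatorname{sign}\langle v,g\rangle\,d\nu$ and $m=\sup b$. Since $b$ is odd, $|b|\le m$.

**Step 1: Upper Bound.** For any linear map $A$, not necessarily square, F1 gives

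$$\int u(Ag)\,d\nu=\sqrt{\pi/2}\;\mathbb E[\xi\,b(A^\top\xi)]. \tag{3}$$

The inner product of this vector with a unit vector $w$ is at most $m\sqrt{\pi/2}\,\mathbb E|\langle w,\xi\rangle|=m$. Applying this to each block of rows of $A$ also bounds $S_{\rm blk}$.

**Step 2: Removing Ties.** Call $v$ *generic* if $|\nu|(\{g\ne0:\langle v,g\rangle=0\})=0$. By Fubini's theorem, almost every $v$ is generic. Given any $v$, choose $v'$ so that $v\pm v'/k$ is generic for all integers $k\ge1$. Dominated convergence gives

$$b(v+v'/k)+b(v-v'/k)\to2b(v).$$

Hence $m$ is also the supremum over generic directions.

**Step 3: Approaching the Bound.** Fix a generic $v$ and a vector $z$ whose blocks are all nonzero. The matrix $A_t=zv^\top+tI$ is invertible for small $t>0$. As $t\to0$, we have $u(A_tg)\to\operatorname{sign}\langle v,g\rangle\,u(z)$ for $|\nu|$-almost every $g$, and the same holds in each block. The norm of each integral therefore tends to $|b(v)|$. ∎

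### B.2 Proofs of Corollary 2.2 and Theorem 2.3

**Corollary 2.2.** By Theorem 2.1, it suffices to find the largest possible margin in each case.

1. If the gradients sum to zero, every generic direction receives a negative vote. Hence $m\le1-2/K$, with equality when $K-1$ gradients coincide.
2. Each $\langle v,g\rangle$ is either zero almost surely or has a centered log-concave density. By F2, $m\le1-2/e$. A centered exponential variable attains this value.
3. Here $b_P(v)=\operatorname{erf}\big(\langle v,\mu\rangle/\sqrt{2v^\top\Sigma v}\big)$. Maximize by Cauchy–Schwarz. ∎

**Theorem 2.3.** Put $g_k=\nabla\mathcal L_k(\theta)$ and $r_k=\|g_k\|/G\in(0,1]$. Integrating the curvature along the segment, as in [1], gives $\|\theta-\theta_k^*\|\le Gr_k/\lambda_{\min}$. Stationarity says that $\sum_kr_ku(g_k)=0$. Hence

$$\sqrt S=\Big\|\frac1K\sum_k(1-r_k)u(g_k)\Big\|\le1-\frac1K\sum_kr_k\le1-\frac1K\sum_kr_k^2,$$

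which proves the bound.

For sharpness, take $j$ gradients equal to $te_1$ and $K-j\ge2$ unit vectors in the plane with sum $-jte_1$. Such vectors exist for small $t>0$. For the tasks $\frac12\|\theta+g_k\|^2$ at $\theta=0$, we have $G=\lambda_{\min}=1$ and $\sqrt S=j(1-t)/K$. The mean squared distance is $(K-j+jt^2)/K$. Let $t\to0$. ∎

### B.3 Proof of Theorem 3.1

The case $d=1$ is immediate. Suppose $d\ge2$ and a local maximum exists. After changing coordinates, it occurs at $A=I$ and $\mathbb E\,u(g)=\rho e_1$ with $\rho\ge0$.

**Step 1: An Elliptic Equation.** Write $g=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. For $z\in\mathbb R^{d-1}$ and $t>0$, define

$$A_{z,t}g=(x+\langle z,y\rangle,\;ty),\qquad\varphi(z,t)=\langle e_1,\mathbb E\,u(A_{z,t}g)\rangle .$$

For $g\ne0$, the integrand is $f=\zeta/R$, where $\zeta=x+\langle z,y\rangle$ and $R^2=\zeta^2+t^2\|y\|^2$. Differentiation gives

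$$\Delta_zf=-\frac{3t^2\|y\|^4\zeta}{R^5},\qquad f_{tt}-\frac{f_t}t=\frac{3t^2\|y\|^4\zeta}{R^5}.$$

The integrand depends only on $u(g)$. Near each $(z,t)$, it has a bounded holomorphic extension, uniformly over unit $g$. Thus $\varphi$ is real analytic on $\{t>0\}$ and satisfies

$$\Delta_z\varphi+\varphi_{tt}-\varphi_t/t=0 .$$

**Step 2: Rigidity.** We have $\varphi(z,t)\le\sqrt{S(A_{z,t}P)}$, with equality at $(0,1)$. So $\varphi$ has a local maximum there. By Hopf's principle it is locally constant, and by analyticity $\varphi\equiv\rho$.

Letting $t\to0$ gives $b_P((1,z))=\rho$ for every $z$. Since $b_P$ is odd and invariant under positive scaling,

$$b_P(v)=\rho\operatorname{sign}v_1\qquad\text{whenever }v_1\ne0. \tag{4}$$

By (3) and F1, $\mathbb E\,u(Ag)=\rho\,u(Ae_1)$ for every invertible $A$. The similarity is therefore constant.

**Step 3: Finitely Many Tasks.** For $K\ge2$ pairwise non-parallel gradients, $b_P$ jumps across each of $K$ distinct hyperplanes. This contradicts (4), so no local maximum exists. ∎

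### B.4 Proof of Theorem 3.2

**Step 1: The Induced Metric.** We have $\nabla_w\mathcal L_k=Wg_k$ and $\nabla_W\mathcal L_k=wg_k^\top$. Hence

$$\langle\nabla\mathcal L_i,\nabla\mathcal L_j\rangle=g_i^\top Mg_j,\qquad M=W^\top W+\|w\|^2I .$$

Since $\beta\ne0$, we have $w\ne0$ and $M\succ0$. The network's similarity is $S(M^{1/2}P)$, which is at most $m(P)^2$.

**Step 2: Changing the Metric at a Fixed Predictor.** Write $W=w\beta^\top/\|w\|^2+W_\perp$, so that $w^\top W_\perp=0$. Since $\dim w^\perp=d$, polar decomposition gives $W_\perp=OH^{1/2}$ with $H\succeq0$ and an isometry $O:\mathbb R^d\to w^\perp$. For $E\succeq0$, put

$$W_E=w\beta^\top/\|w\|^2+O(H+E)^{1/2}.$$

The weights $(w,W_E)$ have predictor $\beta$ and metric $M+E$, and $W_E\to W$ as $E\to0$.

**Step 3: Conclusion.** Rescaling the metric does not change the similarity. Taking $E=tA^\top A$ and $t\to\infty$, the similarity tends to $S(AP)$. Theorem 2.1 now proves part 1.

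For part 2, Theorem 3.1 supplies metrics $M_j\to M$ with strictly larger similarity. Let $t_j$ be the largest eigenvalue of $M_j^{-1}M$. Then $E_j=t_jM_j-M$ is positive semidefinite and tends to zero. The weights $(w,W_{E_j})$ converge to $(w,W)$, have the same loss, and have strictly smaller $\mathcal J$. ∎

### B.5 Proof of Theorem 3.3

Take an instance $(x_i,y_i)$ of F3 with labels $y_i=\pm1$ and $\eta=\varepsilon/10$. Repeat all examples equally often so that there are at least $1/\eta$ of them, and put $g_i=y_i(x_i,1)$.

Generic directions correspond to affine halfspaces with no example on the boundary. Every classification by a halfspace can be realized in this way. So the margin is at least $1-2\eta$ in the first case of F3, and at most $2\eta$ in the second.

If $\sum_ig_i\ne0$, append the vector $-\sum_ig_i$. This changes the margin by at most $2\eta$. Set $\beta_k=e_1-g_k$. The global minimizers of the pretraining loss are exactly the weights with predictor $e_1$, and $\nabla\ell_k(e_1)=g_k\ne0$.

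By Theorem 3.2, the supremum of the similarity over these minimizers is at least $(1-4\eta)^2>1-\varepsilon$ in the first case. In the second, it is at most $16\eta^2<\varepsilon$. ∎

### B.6 Proof of Theorem 4.1

**Step 1: Embedding Implies the Ceiling.** Take $\mu$ from F4. The vector $\int v\operatorname{sign}\langle v,g\rangle\,d\mu$ is a subgradient of $N$ at $g$, so it equals $\nabla N(g)$ at differentiability points. Therefore

$$\langle w,\mathbb E\nabla N(g)\rangle=\int\langle v,w\rangle\,b_P(v)\,d\mu\le m(P)N(w).$$

**Step 2: The Ceiling Gives a Random Halfspace.** Now assume statement 1. Fix a differentiability point $w$ with $N(w)=1$, and a finite set $F\ni w$ of differentiability points. We claim that some finitely supported random vector $v$ satisfies

$$\partial_wN(g)=\mathbb E\operatorname{sign}\langle v,g\rangle\qquad(g\in F). \tag{5}$$

Otherwise, separate the left side from the convex hull of the finitely many sign vectors. This gives coefficients $a_g$ with $\sum|a_g|=1$ and

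$$\sum_ga_g\,\partial_wN(g)>\max_v\sum_ga_g\operatorname{sign}\langle v,g\rangle .$$

Since $\nabla N$ is odd, the law with mass $|a_g|$ at $\operatorname{sign}(a_g)g$ violates statement 1. This proves (5).

At $g=w$, the left side of (5) is $1$. Thus $\langle v,w\rangle>0$ almost surely, and we may rescale $v$ so that $\langle v,w\rangle=1$.

**Step 3: Second Differences Are Positive Definite.** Fix finitely many real numbers $c_j$ with sum zero. Norms are differentiable almost everywhere. So for almost every choice of points $x_j$, all the vectors $x_j-x_k+rw$ with rational $r\ne0$ are differentiability points. Fix such a choice and positive integers $t,M$. Let $r_l=(l-\frac12)/M$ for $1\le l\le tM$.

Apply (5) to the set consisting of $w$ and all $x_j-x_k\pm r_lw$. For $x=x_j-x_k$, it gives

$$\frac1M\sum_l\big[\partial_wN(x+r_lw)-\partial_wN(x-r_lw)\big]=\mathbb E\,\frac1M\sum_l\big[\operatorname{sign}(\langle v,x\rangle+r_l)-\operatorname{sign}(\langle v,x\rangle-r_l)\big].$$

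Both sums are Riemann sums of nondecreasing functions with values in $[0,2]$. Each is within $2/M$ of its integral. Hence

$$\Delta_t(x):=N(x+tw)+N(x-tw)-2N(x)$$

is within $4/M$ of $2\,\mathbb E(t-|\langle v,x\rangle|)_+$. The function $y\mapsto(t-|y|)_+$ is positive definite. Letting $M\to\infty$ gives

$$\sum_{j,k}c_jc_k\Delta_t(x_j-x_k)\ge0 .$$

**Step 4: Passing to the Limit.** Differentiability at $w$ gives $N(x+tw)+N(x-tw)=2t+o(1)$ as $t\to\infty$. Since $\sum c_j=0$, we obtain $\sum c_jc_kN(x_j-x_k)\le0$. By continuity this holds for all choices of the points, and F4 gives statement 2. ∎

### B.7 Proof of Theorem 4.2

In this proof, $c$ and $C$ may depend on $\alpha$ and $\kappa$, but not on $n$. We first prove the guarantee and then construct the example.

**Step 1: Large Similarity Forces a Large Odd Moment.** Apply F6 to the function $\max(-1,\min(1,\kappa x))$ on $[-\kappa,\kappa]$, and take the odd part of the resulting polynomial. This gives an odd polynomial $p$ of degree $q=O(\kappa^2/\sqrt\alpha)$ with $|p-1|\le\sqrt\alpha/2$ on $[1/\kappa,\kappa]$.

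Put $U=G/\|G\|_F$ and $X=\sqrt n\,U$, and apply $p$ to the singular values of $X$. Then $\|p(X)-O(G)\|_F\le\sqrt{\alpha n}/2$, so $\|\mathbb E\,p(X)\|_F\ge\sqrt{\alpha n}/2$. The coefficients of $p$ do not depend on $n$. Hence some odd $k\le q$ satisfies

$$\big\|\mathbb E(UU^\top)^{(k-1)/2}U\big\|_F\ge c\,n^{(1-k)/2}.$$

This matrix is obtained from $\mathbb E\,U^{\otimes k}$ by contracting $k-1$ pairs of indices. Each contraction increases the norm by a factor of at most $\sqrt n$. Thus $\|\mathbb E\,U^{\otimes k}\|\ge c\,n^{1-k}$.

**Step 2: An Odd Moment Forces a Margin.** Expand $\frac2\pi\arcsin x=\sum_{j\text{ odd}}c_jx^j$, where $c_j>0$ and $\sum c_j=1$. For a standard Gaussian matrix $V$ and an independent copy $U'$ of $U$, F1 gives

$$m^2\ge\mathbb E\,b_P(V)^2=\sum_{j\text{ odd}}c_j\,\mathbb E\langle U,U'\rangle^j=\sum_{j\text{ odd}}c_j\|\mathbb E\,U^{\otimes j}\|^2 .$$

So $m\ge c\,n^{1-q}\ge n^{-q}$ for large $n$. This proves part 1.

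**Step 3: A Mostly Positive Variable with Vanishing Odd Moments.** Put $\delta=(1-\alpha)/4$ and $y=16/\kappa^2$. From now on, let $q$ be the largest odd integer at most $\delta/(11y)$. For large $\kappa$, we have $q\ge\delta\kappa^2/352$.

Let $\Pi$ be the even polynomial of degree $q+1$ defined by $\Pi(\cos\phi)=\sin\phi\,\sin q\phi$. Its zeros are $\pm t_j$, where

$$t_j=\sin\frac{(2j-1)\pi}{2q}\ge\frac{2j-1}q,\qquad1\le j\le\frac{q+1}2 .$$

We have $|\Pi|\le1$ on $[-1,1]$ and $|\Pi'(t_j)|\ge q$. For every odd polynomial $p$ of degree at most $q$, Lagrange interpolation at these zeros gives

$$p(y)=\sum_j\omega_jp(t_j),\qquad\omega_j=\frac{2y\,\Pi(y)}{\Pi'(t_j)(y^2-t_j^2)} .$$

Since $y^2\le t_j^2/2$, we have $|\omega_j|\le4y/(qt_j^2)$. Consequently,

$$\sum_j|\omega_j|\le5qy,\qquad\sum_j|\omega_j|t_j^2\le4y .$$

Place mass $1$ at $y$, mass $|\omega_j|$ at $-\operatorname{sign}(\omega_j)t_j$, and mass $y/2$ at each of $\pm1$. The total mass lies between $1$ and $1+6qy\le2$. Normalize it, draw a sample, and multiply the sample by an independent uniform variable on $[1,2]$. Call the result $D$. Then

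$$\mathbb ED^k=0\ \ (k\le q\text{ odd}),\qquad y\le|D|\le2,\qquad\tfrac76y\le\mathbb ED^2\le14y, \tag{6}$$

and $\mathbb E\operatorname{sign}D\ge(1-5qy)/(1+6qy)\ge1-\delta$.

**Step 4: Weighted Sums Have Nearly Balanced Signs.** Let $D_1,\dots,D_n$ be independent copies of $D$. We claim that every unit vector $a$ satisfies

$$\Big|\mathbb E\operatorname{sign}\sum_ja_jD_j\Big|\le C\sum_j|a_j|^{q+2}. \tag{7}$$

Let $\chi$ be the characteristic function of $D$. By (6), $|\operatorname{Im}\chi(t)|\le C|t|^{q+2}$. The law of $D$ is a finite mixture of uniform laws on intervals. So $|\chi(t)|<1$ for $t\ne0$, and $\chi(t)=O(1/|t|)$. Together with the positive variance of $D$, these facts give $|\chi(t)|\le(1+ct^2)^{-1/2}$.

Put $\eta=1/(2q+8)$. If some $a_j^2>\eta$, then (7) is trivial for large $C$. Otherwise, concavity of the logarithm gives $1+ca_k^2t^2\ge(1+c\eta t^2)^{a_k^2/\eta}$. Since $\sum_{k\ne j}a_k^2\ge1/2$,

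$$\prod_{k\ne j}|\chi(a_kt)|\le(1+c\eta t^2)^{-(q+4)/2}.$$

For complex numbers, $|\operatorname{Im}\prod_jz_j|\le\sum_j|\operatorname{Im}z_j|\prod_{k\ne j}|z_k|$. Fourier inversion therefore bounds the left side of (7) by

$$\frac2\pi\int_0^\infty\Big|\operatorname{Im}\prod_j\chi(a_jt)\Big|\frac{dt}t\le C\sum_j|a_j|^{q+2}\int_0^\infty\frac{t^{q+1}\,dt}{(1+c\eta t^2)^{(q+4)/2}} .$$

The last integral is finite, which proves (7).

**Step 5: A Random Basis Spreads Out Every Direction.** Let $Q$ be Haar distributed on $SO(n)$, independent of the $D_j$, with columns $z_j$. Define

$$G=Q\operatorname{diag}(D_1,\dots,D_n)Q^\top .$$

Then $\mathbb E\,O(G)=(\mathbb E\operatorname{sign}D)I$. Hence $S_{\rm orth}\ge(1-\delta)^2>\alpha$.

Fix a direction $V$, which we may take to be symmetric and nonzero. We have $\langle V,G\rangle=\sum_ja_jD_j$ with $a_j=z_j^\top Vz_j$. We show that

$$|\mathbb E\operatorname{sign}\langle V,G\rangle|\le Cn^{-q/2}, \tag{8}$$

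with $C$ independent of $V$.

Write $V=\tau I+V_0$ with $\operatorname{tr}V_0=0$. If $V_0=0$, then (8) follows directly from (7). Otherwise, scale $V$ so that $\|V_0\|_F=1$, and put $f(Q)=\sum_j(z_j^\top V_0z_j)^2$. Then

$$\|a\|^2=n\tau^2+f,\qquad\mathbb Ef=\frac2{n+2},\qquad\|\nabla f\|_F^2\le16\sum_j(z_j^\top V_0z_j)^2\,\|V_0z_j\|^2 .$$

By F7, applied to $V_0$ and $V_0^2$, and Hölder's inequality, $\big\|\|\nabla f\|_F\big\|_{L^p}\le C_p/n$ for every $p\ge2$.

Let $h=f-\mathbb Ef$, and let $p\ge4$ be a power of two. Applying F5 to $h^{p/2}$ and using Hölder's inequality gives

$$\|h\|_{L^p}^2\le\frac{Cp^2}n\big\|\|\nabla f\|_F\big\|_{L^p}^2+\|h\|_{L^{p/2}}^2 .$$

Starting from F5 at $p=2$, induction yields $\|h\|_{L^p}\le C_pn^{-3/2}$. Choose such a $p\ge q$. Markov's inequality gives

$$\Pr\big(f<1/(n+2)\big)\le Cn^{-q/2}.$$

Outside this event, $\|a\|^2\ge cn(|\tau|+1/n)^2$. Also, by F7,

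$$\mathbb E\sum_j|a_j|^{q+2}\le Cn(|\tau|+1/n)^{q+2}.$$

Now apply (7) to $a/\|a\|$, conditionally on $Q$, and average. This proves (8).

**Step 6: Enforcing the Spread and the Mean.** Put $r^2=\frac1n\sum_jD_j^2=\|G\|_F^2/n$. By (6) and Hoeffding's inequality, $r^2\in[y,16y]$ except with probability $2e^{-cn}$. Condition on this event. Then

$$\frac1\kappa=\frac{\sqrt y}4\le\frac{|D_j|}r\le\frac2{\sqrt y}\le\kappa,$$

so $G$ has spread at most $\kappa$. Conditioning changes $m$ and $\sqrt{S_{\rm orth}}$ by $O(e^{-cn})$. For large $n$, we therefore have $S_{\rm orth}\ge\alpha$ and $m\le n^{-q/4}$.

Finally, $Q$ is still independent of the $D_j$, so $\mathbb EG=(\mathbb E\operatorname{tr}G)I/n$. The trace is nonzero almost surely, and it takes both signs because $m<1$. On the event $\operatorname{tr}G>0$, multiply $G$ by the positive constant that makes $\mathbb E\operatorname{tr}G=0$. This gives $\mathbb EG=0$ and preserves the spread, the polar factor and every vote. Since $q\ge\delta\kappa^2/352$, part 2 follows. ∎

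### B.8 Proof of Corollary 5.1

Apply (2) to $\nu=P_K-P$. The supremum in the corollary is at most $\sup_v|b_{P_K}(v)-b_P(v)|$. Open halfspaces through the origin have VC dimension $d$, so its expectation is at most $C\sqrt{d/K}$.

For standard Gaussian $P$, symmetry gives $S(AP)=0$. By Theorem 2.1, the supremum then equals $m(P_K)$. Choose $v=\sum_kg_k$. Conditionally on $g_1$, the variable $\langle v,u(g_1)\rangle$ is Gaussian with mean $\|g_1\|$ and variance $K-1$. Hence

$$\mathbb E\,m(P_K)\ge\mathbb E\operatorname{erf}\frac{\|g_1\|}{\sqrt{2(K-1)}}\ge c\min\{1,\sqrt{d/K}\},$$

because $\|g_1\|^2\ge d/2$ with probability bounded below by a universal constant. ∎
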